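# The Minimax Regret of Contextual Dynamic Pricing with Best-Responding Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who prices on customer features invites customers to falsify them. Existing regret guarantees under quadratic manipulation costs assume that buyers respond to a fixed oracle rule, which is not the rule the seller uses. We study buyers who see the posted rule and best respond by changing their $d$ features, and we measure regret against the best of all pricing rules. We first prove that every policy has regret $\Omega(T^{1-1/d})$ over $T$ periods. This holds even if valuations are linear in the features and the seller knows the valuation parameter, the noise distribution and the manipulation cost. We then construct a policy that knows none of these and needs no repeat buyers. Its regret is $O(T^{1-1/d})$ on **every** sequence of features and valuations when $d\ge7$, with one extra logarithm when $d=6$. In these dimensions, a seller with an exact valuation model and a seller with no model therefore have the same minimax rate. For linear valuations with known noise and cost, we show that this rate is sharp up to logarithms for every $d\ge2$.

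## 1 Introduction

Online retailers quote prices that depend on what they observe about a customer (Hannak et al., 2014), and so do lenders. Much of this information is under the customer's control. A shopper can switch devices, and a loan applicant can dress up her finances. Such changes take effort and pay off only if they lower the price enough. The amount of manipulation thus depends on the pricing rule, and it moves whenever the rule moves.

Liu, Yang, Wang and Sun (2025) brought feature manipulation into dynamic pricing. Their buyers pay a quadratic cost to manipulate against the *oracle rule*, the rule of a seller who knows the valuation model and believes every report. The actual seller undoes the manipulation and obtains $O(\sqrt T)$ regret. If the cost is unknown, it is learned from returning buyers. This guarantee requires buyers to keep paying for a manipulation that does not bring the discount they expect.

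In this paper, we ask how fast a seller can learn when buyers respond to the rule in force. In each period the seller posts a rule mapping reported features to prices. The buyer finds the cheapest way to obtain the product, counting both price and manipulation cost, and buys if her valuation covers the total. The seller sees only the report and whether a sale occurs.

### 1.1 Our Contribution

The table gives the minimax regret against the best pricing rule. Its last column is proved here, up to logarithmic factors for $d\le6$ and up to constants for $d\ge7$.

| Setting | Truthful buyers | Best-responding buyers |
|---|---|---|
| Linear valuations; only the feature distribution is unknown | $0$ | $T^{1-1/d}$ for $d\ge2$ |
| Linear valuations; the parameter is also unknown | $O(d\log T)$ | $T^{1-1/d}$ for $d\ge2$ |
| Arbitrary features and valuations; unknown cost | $\Theta(T)$ | $T^{1-1/d}$ for $d\ge6$ |

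The $O(d\log T)$ entry is from Xu and Wang (2021). For the $\Theta(T)$ entry, take distinct features and valuations uniform on $\{1/2,1\}$. Manipulation thus makes the easiest problem nonparametric and the hardest one learnable.

The lower bound holds for every cost matrix. It arises because the best rule trades off nearby buyers against each other, and so depends on the fine structure of the feature distribution.

The upper bound has three ingredients. First, a small discount lets us replace the price paid, which is discontinuous in the rule, by a difference quotient of two semiconcave functions. Second, a new estimator spreads each lost sale over slightly more expensive rules, which makes chaining possible with binary feedback. Third, tiny ripples with random phase in the posted rule reveal the cost matrix, with error of order $1/n$ after $n$ sales and without seeing any buyer twice.

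### 1.2 Related Literature

#### 1.2.1 Contextual Dynamic Pricing with Online Learning

Logarithmic regret for truthful buyers with linear valuations is due to Javanmard and Nazerzadeh (2019) and Xu and Wang (2021). Without a valuation model, Kleinberg and Leighton (2003) compete with constant prices and Xu and Wang (2022) with linear rules.

The closest work is Liu et al. (2025), whose cost function we keep. Zou, Li and Zheng (2026) extend it to verified features, sparsity and unknown noise. Their buyers also respond to the oracle rule. Since our buyer model and benchmark differ, our lower bound does not conflict with either paper.

Chen, Sturt and Xie (2024) observed that strategic buyers can prevent overfitting. They prove consistency of offline sample optimization over all rules when buyers move freely within random boxes and valuations are observed.

#### 1.2.2 Strategic Classification and Other Related Tools

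Our benchmark is the Stackelberg benchmark of strategic classification (Hardt et al., 2016; Dong et al., 2018). Working with indirect utilities is standard in screening (Rochet and Choné, 1998). Discounting a menu to make it robust is also a known device (Balcan et al., 2008; Madarász and Prat, 2017).

We take the tree of exponential-weights learners from Cesa-Bianchi et al. (2017). Their chaining needs Lipschitz losses and full or one-sided feedback, and neither is available here. Our ripples are inspired by bunching estimators (Saez, 2010) and by the randomized incentives of Björkegren, Blumenstock and Knight (2020).

### 1.3 Notation

We fix $d\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbb I$ an indicator, and $a^+=\max(a,0)$. The positive constants $c,C$ may change between lines. They depend on $d$ and on the fixed quantities in the relevant assumptions, but not on $T$. Upper bounds are proved for large $T$, which suffices after enlarging $C$.

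### 1.4 Paper Organization

Section 2 gives the model and the lower bound. Sections 3 and 4 construct the policies for known and unknown cost, and Section 5 states their guarantees. Limitations and all proofs are in the supplement.

## 2 Problem Setting

The buyer at time $t\le T$ privately knows her features $x_t\in\mathbb R^d$ and her valuation $v_t\in\mathbb R$. Prices are scaled to $[0,1]$. A *rule* is any lower semicontinuous function $p:\mathbb R^d\to[0,1]$. At time $t$ the seller posts a rule $p_t$, chosen from past observations and possibly at random.

### 2.1 Feature Manipulation

Reporting $\tilde x$ in place of $x$ costs $c_A(\tilde x-x)$, where $c_A(w)=\frac12w^\top Aw$. The *total cost* of the product is
$$U_p(x)=\min_{\tilde x\in\mathbb R^d}\{p(\tilde x)+c_A(\tilde x-x)\}\in[0,1].$$
We call a minimizer a *best report*. If $v_t\ge U_{p_t}(x_t)$, the buyer submits any best report $\tilde x_t$ and buys, and we write $y_t=1$. Otherwise manipulation is pointless, so $\tilde x_t=x_t$ and $y_t=0$. The seller observes $(\tilde x_t,y_t)$ and earns $p_t(\tilde x_t)y_t$.

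**Assumption 1.** The marginal cost $A$ is symmetric, and $\Lambda^{-1}I\preceq A\preceq\Lambda I$ for a known $\Lambda\ge1$.

**Assumption 2.** The sequence $(x_t,v_t)_{t\le T}$ does not depend on the seller's actions, and $\|x_t\|\le1$.

### 2.2 Clairvoyant Policy and Performance Metric

The clairvoyant knows the whole sequence and posts the best single rule, with ties resolved in her favor. Let $\pi_p(x)$ be the highest price among best reports, and let $R_p(x,v)=\pi_p(x)\mathbb I(v\ge U_p(x))$. For a fixed sequence,
$$\operatorname{Regret}(T)=\sup_p\sum_{t=1}^TR_p(x_t,v_t)-\mathbb E\sum_{t=1}^Tp_t(\tilde x_t)y_t .$$
For i.i.d. buyers, put $\mathrm{OPT}=\sup_p\mathbb ER_p(x,v)$ and
$$\overline{\operatorname{Regret}}(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tp_t(\tilde x_t)y_t .$$
This is at most the worst case of $\operatorname{Regret}(T)$ over sequences.

### 2.3 Regret Lower Bound under a Known Valuation Model

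**Assumption 3.** The $x_t$ are i.i.d. from an unknown distribution $P$, and $v_t=\alpha_0+\beta_0^\top x_t+\varepsilon_t$. The noises are i.i.d. with distribution function $F$ and independent of the features.

Write $r(u,s)=u[1-F(u-\alpha_0-s)]$.

**Assumption 4.** We have $\beta_0\ne0$, and $F$ is continuous. The function $r(\cdot,0)$ has a unique maximizer $u^\circ$ on $[0,1]$, with $0<u^\circ<1$. Moreover, $F$ is $C^3$ near $u^\circ-\alpha_0$, and $r_{uu}<0<r_{us}$ at $(u^\circ,0)$.

This says that the monopoly price is nondegenerate and varies with the features. The conditions on $F$ hold for normal and logistic noise whenever the monopoly price at $x=0$ is below 1.

**Theorem 1.** *Fix any $A,\alpha_0,\beta_0,F$ satisfying Assumptions 1 and 4, and reveal them to the seller. There are $c>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every policy, there is a distribution $P$ with a piecewise constant density on the unit ball such that, under Assumption 3,*
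$$\overline{\operatorname{Regret}}(T)\ge c\,T^{1-1/d}.$$

**Remark 1.** The proof also gives a fixed $P$ for which $\mathrm{OPT}$ is strictly below the revenue of a seller who sees true features. Against that benchmark, used by Liu et al. (2025), every policy has linear regret once buyers best respond.

## 3 Strategic Pricing with Known Marginal Cost

A small change in a rule can make a buyer jump to a distant report with a very different price. Her total cost, however, changes little. For $0<\eta\le1$, define
$$g_{p,\eta}(x)=\frac{U_p(x)-U_{(1-\eta)p}(x)}{\eta}.$$

**Lemma 1.** *The quantity $g_{p,\eta}(x)$ is nondecreasing in $\eta$. For every best report $\tilde x$ of $x$ under $(1-\eta)p$,*
$$\pi_p(x)\le g_{p,\eta}(x)\le p(\tilde x).$$

We can therefore evaluate a rule by $g_{p,\eta}$ and post its discounted version. Set
$$\eta=T^{-1/d}\ \text{ if } d\ge6,\qquad \eta=T^{-2/(d+6)}\ \text{ if } d\le5.$$
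Let $s_j=2^{-j}$, and choose $J$ with $\eta\le s_J<2\eta$. For $1\le j\le J$, put
$$K_j=T^{1/3}(s_j\eta)^{d/6},\qquad \rho_j=1/(s_jK_j^2).$$
Since $T\eta^d\ge1$, we have $K_1\ge\dots\ge K_J\ge1$.

**A tree of rules.** The policy uses a working matrix $\hat A$, equal to $A$ in this section. Hats mark quantities computed with $\hat A$. For smooth rules, write $\hat g_q=\hat g_{q,\eta}$, $\hat u_q=\hat U_{(1-\eta)q}$ and
$$D(q,q')=\sup_{z\in[-2,2]^d}\max\Big\{|\hat g_q(z)-\hat g_{q'}(z)|,\ \eta^{-1}|\hat u_q(z)-\hat u_{q'}(z)|\Big\}.$$
By Lemma S2, the smooth rules have an $s_j$-net $\mathcal N_j$ for $D$ with
$$\log|\mathcal N_j|\le C(s_j\eta)^{-d/2}=CT/K_j^3.\tag{1}$$

The members of $\mathcal N_j$ form level $j$ of a tree. Level 1 is attached to a root. Each node at level $j\ge2$ is attached to a node at level $j-1$ within distance $s_{j-1}$. Branches that do not reach level $J$ are deleted.

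**Lemma 2.** *Let each nonroot node $\nu$ of such a tree carry a $[0,1]$-valued function $f_\nu$. Suppose that at level $j\ge2$ it is uniformly within $s_{j-1}$ of its parent's function. Put $G_{\rm root}=0$ and, at level $j$,*
$$G_\nu=s_j\big(\lfloor f_\nu/s_j\rfloor-3\big)^+,\qquad\Delta_\nu=G_\nu-G_{{\rm parent}(\nu)}.$$
*Then $f_\nu-4s_j\le G_\nu\le f_\nu$, and $\Delta_\nu$ takes values in $\{0,s_j,\dots,7s_j\}$.*

We apply this with $f_\nu=\hat g_\nu$. The price earned by a leaf is then approximated by a sum of nonnegative increments along its path.

**Charging a lost sale.** Suppose a random path $\nu_1,\dots,\nu_J$ visits each node $\nu$ with probability $W(\nu)>0$ and produces the outcome $y$. Fix a point $z$ and a level $j$.

Split the level into eight classes according to $\Delta_\nu(z)$. Sort each class by increasing $\hat u_\nu(z)$, breaking ties in a fixed order. Within each class, give the nodes consecutive intervals $I_\nu$ of lengths $W(\nu)$, starting at 0. Draw $Z$ uniformly from $I_{\nu_j}$. The nodes in the class of $\nu_j$ receive the *charge*
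$$\chi_\nu=(1-y)\,K_j\,\frac{|I_\nu\cap[Z,Z+1/K_j]|}{|I_\nu|}.\tag{2}$$
All other nodes at this level receive zero.

> **Algorithm 1: Pricing with known marginal cost**
>
> In each period $t$:
>
> 1. Among the children of each node, give a level-$j$ child $\nu$ the probability $w_t(\nu)\propto\exp(-\rho_j\sum_{i<t}L_i(\nu))$. Draw a path from the root to a leaf $\ell_t$. Let $W_t(\nu)$ be the probability of visiting $\nu$.
> 2. Post $p_t=(1-\eta)\ell_t$ and observe $(\tilde x_t,y_t)$.
> 3. Set $z_t=\tilde x_t+y_t\hat A^{-1}\nabla p_t(\tilde x_t)$.
> 4. Compute the charges (2) at $z_t$. From the leaves upward, set, for $\nu$ at level $j$,
> $$L_t(\nu)=7s_j-\Delta_\nu(z_t)(1-\chi_\nu)+\sum_{\nu'\text{ child of }\nu}w_t(\nu')L_t(\nu').$$

When $\hat A=A$, the buyer's first-order condition gives $z_t=x_t$.

## 4 Strategic Pricing with Unknown Marginal Cost

To learn $A$, the seller posts an almost constant rule with shallow periodic wells in a direction $e$. A purchaser moves toward the nearest well by a fraction that depends only on $\kappa_e=e^\top A^{-1}e$. The wells are placed at random, so her initial distance to them has a known distribution, whatever her features are.

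> **Algorithm 2: Pricing with unknown marginal cost**
>
> Set $n=\lceil\eta^{-3}\log T\rceil$ and $\omega=T^{-2}$. Draw $b\sim\mathrm{Unif}(0,1/T)$.
>
> **Exploration phase.** For each direction $e$ among the coordinate vectors $e_i$ and the sums $e_i+e_j$, $i<j$:
>
> 1. Until $n$ sales occur, draw a fresh $\varphi_t\sim\mathrm{Unif}(0,\omega)$ and post
> $$p_t(\tilde x)=b+\tfrac12\operatorname{dist}(e^\top\tilde x-\varphi_t,\omega\mathbb Z)^2.$$
> 2. Let $M_e$ be the largest value of $2\omega^{-1}\operatorname{dist}(e^\top\tilde x_t-\varphi_t,\omega\mathbb Z)$ over these sales. Set $\hat\kappa_e=1/M_e-1$.
>
> **Estimation.** Form the symmetric matrix $H$ with $e^\top He=\hat\kappa_e$ for all these directions. Clip its eigenvalues to $[\Lambda^{-1},\Lambda]$ to obtain $\hat A^{-1}$.
>
> **Pricing phase.** Draw one uniformly random translate of the grid $\eta^2\mathbb Z^d$. Run Algorithm 1 with $\hat A$ until time $T$, rounding each $z_t$ to the nearest grid point.

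The rounding matters because, when $\hat A\ne A$, the recovered features depend slightly on which rule was drawn. Rounding removes this dependence in most periods.

## 5 Regret Analysis

### 5.1 Regret Analysis under Known Marginal Cost

**Lemma 3.** *Suppose $z$ is fixed before the path is drawn. The charges at level $j$ have the following properties, with all functions evaluated at $z$.*

*(a) $0\le\chi_\nu\le K_j$ and $\mathbb E\chi_\nu\le1$.*

*(b) $\mathbb E\sum_\nu W(\nu)\Delta_\nu\chi_\nu\ge\mathbb E[(1-y)\Delta_{\nu_j}]-56s_j/K_j$.*

*(c) $\chi_\nu=0$ unless $y=0$ and $\hat u_{\nu_j}\le\hat u_\nu$.*

By (b), the charges account for almost all of the seller's lost revenue. By (c), a rule that would sell with a small margin is never charged. The variance in (a) can be tuned separately at each level, and for $d\ge6$ it is bounded at the finest one.

**Theorem 2.** *Let $A$ be known. Under Assumptions 1 and 2, on every sequence, Algorithm 1 satisfies*
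$$\operatorname{Regret}(T)\le C\cdot\begin{cases}T^{1-1/d},&d\ge7,\\ T^{5/6}\log T,&d=6,\\ T^{(d+4)/(d+6)},&2\le d\le5.\end{cases}$$

### 5.2 Regret Analysis under Unknown Marginal Cost

**Lemma 4.** *Under Assumptions 1 and 2, with probability at least $1-C/T$, either exploration is unfinished at time $T$ or $\|\hat A^{-1}-A^{-1}\|\le C\eta^3$.*

**Theorem 3.** *Let $A$ be unknown. Under Assumptions 1 and 2, on every sequence, Algorithm 2 satisfies the bound of Theorem 2 for $d\ge3$. For $d=2$ it satisfies that bound times $\log T$. The constant depends only on $d$ and $\Lambda$.*

For $d\ge7$, Theorems 1 and 3 give minimax regret $\Theta(T^{1-1/d})$ for every problem class between their two settings. Examples include linear valuations with unknown noise, nonlinear valuations and drifting markets.

### 5.3 Regret Analysis under Linear Valuations

Under the linear valuation model, Theorem 1 is also sharp in low dimensions.

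**Theorem 4.** *Let Assumptions 1–3 hold with $A$ and $F$ known. Suppose the unknown parameter satisfies $|\alpha_0|+\|\beta_0\|\le B$ for a known $B$. Suppose also that $F$ has a density bounded above and away from zero on $[-B,1+B]$. For every $d\ge2$, there is a policy such that, for every $P$,*
$$\overline{\operatorname{Regret}}(T)\le CT^{1-1/d}\log^2T.$$

# Supplementary Materials

## S.1 Future Directions

For $2\le d\le5$ and arbitrary valuations, our upper and lower bounds do not match. Our policies take exponential time, and we have not optimized the constants in $d$. The model assumes one cost matrix shared by all buyers, and prices that are determined by the posted rule and the report. Private costs, and lotteries resolved after the report, are not covered.

## S.2 Proof of Theorem 1

Change coordinates to $w=OA^{1/2}x$, with $O$ orthogonal, so that the cost is $\frac12\|\cdot\|^2$ and $\beta_0^\top x=\gamma w_1$ with $\gamma>0$. Features will lie in $\Omega=[-a,a]^d$. The constant $a$ is small and independent of $T$. In particular, $\|x\|\le1$ on $\Omega$. Define
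$$Q(\tau,u)=1-F(u-\alpha_0-\gamma\tau),\qquad\mathcal L(\tau,u,\xi)=\big(u-\tfrac12\|\xi\|^2\big)Q(\tau,u).$$

**Step 1: Revenue in terms of total cost.** By Lemma S1(a) and Rademacher's theorem, for almost every $w$ the best report is $w-\nabla U_p(w)$. Its price is $U_p(w)-\frac12\|\nabla U_p(w)\|^2$. The expected revenue at $w$ is therefore $\mathcal L(w_1,U_p(w),\nabla U_p(w))$, and $(U_p,\nabla U_p)$ lies in the compact set
$$\mathcal D=\{(u,\xi):\tfrac12\|\xi\|^2\le u\le1\}.$$

Conversely, let $u\in C^2(\Omega)$ satisfy $\nabla^2u\preceq I$ and $(u,\nabla u)\in\mathcal D$. Then $u=U_p$ on $\Omega$ for the rule
$$p(\tilde w)=\max_{w'\in\Omega}\big(u(w')-\tfrac12\|\tilde w-w'\|^2\big)^+.$$
Indeed, the definition gives $U_p\ge u$. For $\tilde w=w-\nabla u(w)$, the expression in parentheses is concave in $w'$, and it is stationary and nonnegative at $w'=w$. This report therefore attains $u(w)$.

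**Step 2: A candidate optimum for uniform features.** On $[-a,a]$, consider
$$u'=-\frac mQ,\qquad m'=r_u(u,\gamma\tau)-\frac{m^2Q_u}{2Q^2},\qquad u(-a)=u^\circ+\delta,\quad m(-a)=0,$$
where $Q=Q(\tau,u)$ and $|\delta|\le a$. Uniqueness of $u^\circ$ gives $Q(0,u^\circ)>0$, so the right sides are $C^1$ near $(\tau,u,m)=(0,u^\circ,0)$.

For small $a$, the solution exists on $[-a,a]$ and is continuous in $\delta$. It satisfies $m=O(a)$ and $u=u^\circ+\delta+O(a^2)$. With derivatives of $r$ taken at $(u^\circ,0)$, it follows that
$$m'=r_{uu}\delta+r_{us}\gamma\tau+O(a^2),\qquad m(a)=2a\,r_{uu}\delta+O(a^3).$$
The values of $m(a)$ at $\delta=\pm a$ have opposite signs. Hence some $\delta$ gives a solution $(u_0,m)$ with $m(\pm a)=0$.

For this solution, $u_0-u^\circ$, $u_0'$, $u_0''$, $m$ and $m'$ are all $O(a)$. Also $m\not\equiv0$. Otherwise $u_0$ would be constant with $r_u(u_0,\gamma\tau)\equiv0$, contradicting $r_{us}>0$.

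**Step 3: Global optimality.** Put $\zeta_0(\tau)=(u_0(\tau),u_0'(\tau)e_1)$. The gradient of $\mathcal L(\tau,\cdot)$ at $\zeta_0(\tau)$ is $(m',me_1)$. We claim that, for small $a$, all $|\tau|\le a$ and all $(u,\xi)\in\mathcal D$,
$$\mathcal L(\tau,u,\xi)\le\mathcal L(\tau,\zeta_0)+m'(u-u_0)+m(\xi_1-u_0').\tag{S1}$$

The function $\mathcal L(0,\cdot)$ has its unique maximum on $\mathcal D$ at $\zeta^\circ=(u^\circ,0)$. Its Hessian there is $\operatorname{diag}(r_{uu},-QI)\prec0$. So $\mathcal L(\tau,\cdot)$ is concave on a fixed ball around $\zeta^\circ$ for small $\tau$, which proves (S1) on that ball.

Outside the ball, compactness keeps the left side a fixed amount below $\mathcal L(0,\zeta^\circ)$ for small $\tau$. The right side tends to $\mathcal L(0,\zeta^\circ)$ uniformly as $a\to0$. This proves the claim.

Substitute $(U_p,\nabla U_p)$ into (S1) and integrate over $\Omega$. The last two terms equal $\partial_1[m(U_p-u_0)]$, whose integral vanishes because $m(\pm a)=0$. Thus $u_0(w_1)$ is optimal for uniform features.

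Since $u_0'\not\equiv0$, its revenue is strictly below the average of $r(u_0,\gamma w_1)$. This proves Remark 1. We now fix $a$, small enough also that $|u_0''|\le1/2$ and $\zeta_0$ stays in the interior of $\mathcal D$.

**Step 4: The gain from knowing the distribution.** Let $k$ be the least even integer with $N:=k^d\ge2T$. Divide $\Omega$ into $N$ cubes of side $h=2a/k$, which is of order $T^{-1/d}$. Let $J_i(u)$ be the average of $\mathcal L(w_1,u,\nabla u)$ over cube $i$. For $\lambda\in[0,\infty)^N$, set
$$V(\lambda)=\sup_p\sum_i\lambda_iJ_i(U_p).$$
This function is convex and positively homogeneous. Step 3 gives $V(\mathbf 1)=\sum_iJ_i(u_0)$. Let $E=(E_1,\dots,E_N)$ have independent standard exponential entries. We show that, for large $T$,
$$\mathbb EV(E)-V(\mathbf 1)\ge cNh.\tag{S2}$$

Pair adjacent cubes along the first axis. Pair $l$ consists of a left cube $l^-$ and a right cube $l^+$, whose common face has center $w^l$. Fix a smooth $\psi$, compactly supported in $(-1,1)\times(-\frac12,\frac12)^{d-1}$, with $\|\nabla^2\psi\|\le\frac12$ and $c_\psi:=\int\psi(0,w')\,dw'>0$. For signs $\sigma_l$, let
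$$u_\sigma=u_0+\sum_l\sigma_l\psi_l,\qquad\psi_l(w)=h^2\psi((w-w^l)/h).$$
The supports are disjoint. By Step 1, for small $h$ every $u_\sigma$ is the total cost of a rule.

On pair $l$, Taylor's formula gives
$$\mathcal L(w_1,u_\sigma,\nabla u_\sigma)=\mathcal L(w_1,\zeta_0)+\sigma_l\,m(w_1^l)\,\partial_1\psi_l+O(h^2).$$
The average of $\partial_1\psi_l$ is $c_\psi h$ on the left cube and $-c_\psi h$ on the right cube. Choose $\sigma_l$ as the sign of $m(w_1^l)(E_{l^-}-E_{l^+})$. Since $\mathbb E|E_{l^-}-E_{l^+}|=1$,
$$\mathbb EV(E)\ge V(\mathbf 1)+c_\psi h\sum_l|m(w_1^l)|-CNh^2.$$
As $h\to0$, $N^{-1}\sum_l|m(w^l_1)|\to(4a)^{-1}\int_{-a}^a|m|>0$. This proves (S2).

**Step 5: A fixed share of the gain cannot be learned.** Let $P$ put mass $\mu_i=E_i/\sum_jE_j$ uniformly on cube $i$. The vector $\mu$ is Dirichlet$(1,\dots,1)$ and independent of $\sum_jE_j$. Therefore
$$\Phi_\infty:=\mathbb E\,\mathrm{OPT}=\mathbb EV(\mu)=\mathbb EV(E)/N.$$

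Reveal all past features and valuations to the seller. After $n$ buyers with cube counts $n_i$, the posterior mean of $\mu_i$ is $(1+n_i)/(N+n)$. The count vector is marginally uniform on the nonnegative integer vectors with sum $n$.

Let $\Phi_n$ be the expectation of $V$ at this posterior mean. By Jensen's inequality, $0\le\Phi_n\le\Phi_{n+1}\le\Phi_\infty\le1$. Expected revenue in period $t$ is at most $\Phi_{t-1}$, so the regret averaged over the prior is at least $T(\Phi_\infty-\Phi_T)$.

Put $M_i=\lfloor E_i/\log2\rfloor$. These variables are independent, with $\Pr(M_i=j)=2^{-j-1}$, mean 1 and variance 2. Memorylessness gives $\mathbb E[E_i\mid M]=1+(M_i-1)\log2$. With $\kappa=1/(2\log2)<1$, we obtain
$$\tfrac12(\mathbf 1+M)=(1-\kappa)\mathbf 1+\kappa\,\mathbb E[E\mid M].$$
Convexity and (S2) now yield
$$\mathbb EV(E)-\mathbb EV\big(\tfrac12(\mathbf 1+M)\big)\ge(1-\kappa)cNh.\tag{S3}$$

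Let $S=\sum_iM_i$. Given $S=n$, the vector $M$ is uniform on the nonnegative integer vectors with sum $n$. By homogeneity,
$$\mathbb EV\big(\tfrac12(\mathbf 1+M)\big)=\mathbb E\big[\tfrac12(N+S)\Phi_S\big].$$
The weight $(N+S)/(2N)$ has mean 1 and is at most 1 when $S<T$. Dividing (S3) by $N$ gives
$$(1-\kappa)ch\le\mathbb E\Big[\frac{N+S}{2N}(\Phi_\infty-\Phi_S)\Big]\le\Phi_\infty-\Phi_T+\Pr(S<T).$$
By Chebyshev's inequality, $\Pr(S<T)\le8/N$, which is $o(h)$ because $d\ge2$. The average regret is thus at least $cT^{1-1/d}$, and some $P$ attains this bound. ∎

## S.3 Proofs under Known Marginal Cost

### S.3.1 Proof of Lemma 1

The map $\lambda\mapsto U_{\lambda p}(x)$ is a minimum of affine functions and hence concave. This gives monotonicity in $\eta$.

Using the highest-priced best report for $p$ under $(1-\eta)p$ gives $U_{(1-\eta)p}(x)\le U_p(x)-\eta\pi_p(x)$. Using $\tilde x$ under $p$ gives $U_p(x)\le U_{(1-\eta)p}(x)+\eta p(\tilde x)$. ∎

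### S.3.2 Proof of Lemma 2

Before the positive part is taken, $G_\nu$ lies in $(f_\nu-4s_j,f_\nu-3s_j]$. This gives the first claim.

At level 1, $G_\nu=0$. For $j\ge2$, let $f$ be the parent's function. The corresponding quantity for the parent lies in $(f-8s_j,f-6s_j]$, and $|f-f_\nu|\le2s_j$. The difference thus lies in $[0,7s_j]$. Taking positive parts preserves this range, and both terms are multiples of $s_j$. ∎

### S.3.3 Proof of Lemma 3

Let class $k$ have total length $m_k$. Restricted to the event that $\nu_j$ is in class $k$, the variable $Z$ has sub-probability density 1 on $[0,m_k]$.

For (a), the bound $\chi_\nu\le K_j$ is immediate. Each point of $I_\nu$ is covered by a window in its own class with probability at most $1/K_j$. Averaging over $I_\nu$ gives $\mathbb E\chi_\nu\le1$.

For (b), if $\nu_j$ is in class $k$, then
$$\sum_\nu W(\nu)\Delta_\nu\chi_\nu=(1-y)\Delta_{\nu_j}K_j\,\big|[Z,Z+1/K_j]\cap[0,m_k]\big|.$$
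This equals $(1-y)\Delta_{\nu_j}$ unless $Z>m_k-1/K_j$. Summed over classes, that exception has probability at most $8/K_j$, and it costs at most $7s_j$.

For (c), if $\hat u_{\nu_j}>\hat u_\nu$, then either $\nu$ is in another class or $I_\nu$ lies to the left of $Z$. ∎

### S.3.4 Proof of Theorem 2

We prove a version that tolerates estimation error.

**Proposition S1.** *Let $\hat A$ satisfy Assumption 1, with $\|\hat A-A\|\le C_0\eta^2$. Run Algorithm 1 for at most $T$ periods, possibly with a modified Step 3. Suppose $z_t$ always lies in a nonrandom set $\mathcal Z_t$ of at most $2^d$ points, each within $C_0\eta^2$ of $x_t$. Then the regret is at most*
$$C\Big(\eta T+T\sum_{j=1}^J\frac{s_j}{K_j}+\#\{t:|\mathcal Z_t|>1\}\Big).$$

*Proof.* Write $\mathbb E_t$ for expectation given the past. Call period $t$ *clean* if $|\mathcal Z_t|=1$. By Lemma S1(a,b), every rule $q$ and every $z\in\mathcal Z_t$ satisfy
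$$|\hat U_q(z)-U_q(x_t)|\le C\eta^2,\qquad|\hat g_{q,\eta}(z)-g_{q,\eta}(x_t)|\le C\eta.\tag{S4}$$
For a leaf $\ell$, define the estimated revenue and its average by
$$\hat r_t(\ell)=\sum_{\nu\text{ on the path to }\ell}\Delta_\nu(z_t)(1-\chi_\nu),\qquad\bar r_t=\sum_\ell W_t(\ell)\hat r_t(\ell).$$

**Step 1: Regret in estimated revenue.** Generate $Z$ by rescaling an independent uniform variable, so that the charges are defined simultaneously for all $z\in\mathcal Z_t$. The actual charge is at most their sum. Lemma 3(a) gives $\mathbb E_t\chi_\nu\le2^d$, and hence $\mathbb E_t\chi_\nu^2\le2^dK_j$.

The losses $L_t(\nu)$ are nonnegative. By Minkowski's inequality, at level $j$,
$$\big(\mathbb E_tL_t(\nu)^2\big)^{1/2}\le C\sum_{i\ge j}s_i\sqrt{K_i}\le Cs_j\sqrt{K_j}.$$
Fix a leaf $\ell^*$ with path $\nu_0^*,\dots,\nu_J^*$, where $\nu_0^*$ is the root. Lemma S3 and (1) give
$$\mathbb E\sum_t\Big[\sum_{\nu\text{ child of }\nu_{j-1}^*}w_t(\nu)L_t(\nu)-L_t(\nu_j^*)\Big]\le\frac{CT}{\rho_jK_j^3}+C\rho_jTs_j^2K_j\le\frac{CTs_j}{K_j}.$$
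By the recursion for $L_t$, the bracketed terms sum over $j$ to $\hat r_t(\ell^*)-\bar r_t$. Therefore
$$\mathbb E\sum_t[\hat r_t(\ell^*)-\bar r_t]\le CT\sum_js_j/K_j.\tag{S5}$$

**Step 2: The seller earns her estimated revenue.** In a clean period, summing Lemma 3(b) over levels gives
$$\mathbb E_t\bar r_t\le\mathbb E_t[y_tG_{\ell_t}(z_t)]+56\sum_js_j/K_j.$$
When a sale occurs, Lemmas 1 and 2 and (S4) give
$$p_t(\tilde x_t)\ge(1-\eta)g_{\ell_t,\eta}(x_t)\ge G_{\ell_t}(z_t)-C\eta.$$
Hence
$$\mathbb E_t\bar r_t\le\mathbb E_t[p_t(\tilde x_t)y_t]+C\eta+56\sum_js_j/K_j.\tag{S6}$$

**Step 3: Some leaf is credited with the benchmark's revenue.** Fix any rule $p$, and let $p'=(p-4\eta)^+$. Apply Lemma S1(c) to $p'$ with tolerance $\eta^2$ to get a smooth rule $q$. Choose a leaf $\ell^*$ with $D(q,\ell^*)\le s_J$. We claim that in every clean period,
$$\mathbb E_t\hat r_t(\ell^*)\ge R_p(x_t,v_t)-C\eta.\tag{S7}$$

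The left side is nonnegative by Lemma 3(a). We may therefore assume $R_p(x_t,v_t)\ge4\eta$. Then $p'\ge p-4\eta$ everywhere, with equality at the highest-priced best report. Consequently,
$$U_{p'}(x_t)=U_p(x_t)-4\eta\le v_t-4\eta,\qquad\pi_{p'}(x_t)\ge\pi_p(x_t)-4\eta.$$
Lemmas 1 and 2, (S4), and the choices of $q$ and $\ell^*$ give $G_{\ell^*}(z_t)\ge\pi_p(x_t)-C\eta$. It remains to show that no node on the path to $\ell^*$ is charged.

Suppose the drawn node $\nu_j$ has $\hat u_{\nu_j}(z_t)\le\hat u_{\nu_j^*}(z_t)$. Every leaf is within $D$-distance 1 of its nonroot ancestors, and $D(q,\ell^*)\le1$. Thus $\hat u_{\ell_t}(z_t)\le\hat u_q(z_t)+3\eta$. For large $T$, (S4) yields
$$U_{p_t}(x_t)\le U_{(1-\eta)q}(x_t)+3\eta+C\eta^2\le U_{p'}(x_t)+4\eta\le v_t.$$
So $y_t=1$. By Lemma 3(c), $\chi_{\nu_j^*}=0$ in all cases, which proves (S7).

**Step 4: Summation.** In a period that is not clean, $\bar r_t\le1$ and $\mathbb E_t\hat r_t(\ell^*)\ge-7\cdot2^d$. So (S6) and (S7) hold there with an additional constant. Summing them and using (S5) proves the proposition. ∎

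For Theorem 2, take $\hat A=A$ and $\mathcal Z_t=\{x_t\}$. We have
$$\sum_j s_j/K_j=T^{-1/3}\eta^{-d/6}\sum_js_j^{1-d/6}.$$
The last sum is $O(\eta^{1-d/6})$ for $d\ge7$, equals $J$ for $d=6$, and is $O(1)$ for $d\le5$. By the choice of $\eta$, the whole expression is $O(\eta)$, except that it is $O(\eta\log T)$ when $d=6$. ∎

## S.4 Proofs under Unknown Marginal Cost

### S.4.1 Proof of Lemma 4

During exploration, total costs lie in $[b,b+\omega^2]$. The probability that some $v_t$ lies in this interval is at most $T^2\omega^2=T^{-2}$. Condition on a value of $b$ for which none does. Sales then occur exactly when $v_t>b$, so the sale times and their directions do not depend on the phases $\varphi_t$.

Consider a sale in direction $e$. Changing $e^\top x$ by $\delta$ has minimum cost $\delta^2/(2\kappa_e)$. Suppose $e^\top x_t-\varphi_t$ has signed distance $\xi$ from a point of $\omega\mathbb Z$. Using that well costs
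$$b+\min_s\Big\{\frac{s^2}2+\frac{(s-\xi)^2}{2\kappa_e}\Big\}=b+\frac{\xi^2}{2(1+\kappa_e)},$$
with the minimum at $s=\xi/(1+\kappa_e)$. The buyer therefore uses the nearest well, for which $\xi$ is uniform on $[-\omega/2,\omega/2]$.

It follows that $M_e$ is the maximum of $n$ independent uniform variables on $[0,1/(1+\kappa_e)]$. Hence
$$\Pr\Big(M_e<\frac{1-\eta^3}{1+\kappa_e}\Big)=(1-\eta^3)^n\le\frac1T.$$
Outside this event, $|\hat\kappa_e-\kappa_e|\le C\eta^3$, because $\kappa_e\le2\Lambda$.

A union bound and polarization give $\|H-A^{-1}\|_F\le C\eta^3$. Clipping eigenvalues is the Frobenius projection onto a convex set containing $A^{-1}$, so it does not increase this error. ∎

### S.4.2 Proof of Theorem 3

Exploration contains at most $nd(d+1)/2$ sales. In its other periods $v_t<2/T$, so any rule earns at most $2/T$. The regret from this phase is thus $O(\eta^{-3}\log T)$. The failure event of Lemma 4 contributes $O(1)$.

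Condition on a completed, successful exploration phase. Then $\|\hat A-A\|\le C\eta^3$. At each later sale,
$$x_t=\tilde x_t+A^{-1}\nabla p_t(\tilde x_t),$$
and $\|\nabla p_t(\tilde x_t)\|\le\sqrt{2\Lambda}$ by Lemma S1(a). So before rounding, $z_t$ is within $C\eta^3$ of $x_t$, whichever leaf is drawn.

Let $\mathcal Z_t$ consist of the roundings of all points within $C\eta^3$ of $x_t$. For large $T$ it has at most $2^d$ elements, each within $C\eta^2$ of $x_t$. It is a singleton unless a coordinate of $x_t$ is within $C\eta^3$ of a rounding boundary. Over the random grid, this has probability $O(\eta)$.

Apply Proposition S1 conditionally on the grid, and average. The pricing phase satisfies the bound of Theorem 2. Finally, $\eta^{-4}\le T^{8/9}$ for $d\ge3$, so $\eta^{-3}\log T=O(\eta T)$. For $d=2$, this term equals $T^{3/4}\log T$. ∎

## S.5 Proof of Theorem 4

Use episodes of doubling length and post one smooth rule in each, starting with a constant rule. Since $A$ is known, all true features are recovered. It suffices to turn $2n$ observations from one episode into a smooth rule with expected loss $O(n^{-1/d}\log^2n)$.

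**Step 1: Estimating the parameter.** Let $U$ be the total cost in that episode. On the first $n$ observations, fit $y$ to $1-F(U(x)-\alpha-\beta^\top x)$ by least squares over a $1/n$-net of parameters.

For a bounded response and a finite bounded class $\mathcal F$, the expected squared $L^2(P)$ error of least squares is at most twice the best error in $\mathcal F$ plus $C(1+\log|\mathcal F|)/n$ (Györfi et al., 2002, Theorem 7.1). The lower bound on the noise density then gives
$$\mathbb E\,|\hat\alpha-\alpha_0+(\hat\beta-\beta_0)^\top x|\le C\sqrt{\log n/n}.$$
By the upper bound on the density, the same order bounds the expected largest change in any rule's revenue when $(\hat\alpha,\hat\beta)$ replaces the truth. This is within the target.

We therefore condition on the estimate and treat it as the true parameter. Let $P_n$ be the empirical distribution of the other $n$ features, and write $Pf$ and $P_nf$ for integrals.

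**Step 2: A ladder of discounts.** In this proof, take $\eta=2^{-J}\in[n^{-1/d},2n^{-1/d})$ and $\eta_k=2^k\eta$. Define
$$f_{p,k}(x)=g_{p,\eta_k}(x)\,[1-F(U_p(x)-\hat\alpha-\hat\beta^\top x)]\quad(0\le k\le J),\qquad f_{p,J+1}=1.$$
By Lemma 1, the rule $(1-\eta_k)p$ earns at least $Pf_{p,k}-\eta_k$ for $k\le J$, however ties are broken. Hence
$$Pf_{p,k}\le\mathrm{OPT}+\eta_k\qquad(0\le k\le J+1).\tag{S8}$$
Lemmas 1 and S1(c) also show that the supremum of $Pf_{p,0}$ over smooth rules is at least $\mathrm{OPT}$.

By Lemma 1, the differences $H_{p,k}=f_{p,k+1}-f_{p,k}$ take values in $[0,1]$. By Lemma S2, for each $k$ they have uniform $s$-nets of logarithmic size $C(s\eta_k)^{-d/2}$.

**Step 3: Uniform deviation.** For each $k$, build a tree of depth $J$ from these nets and apply Lemma 2. Up to a uniform error $5\eta$, every $H_{p,k}$ is a sum of increments along a path, and the level-$j$ increment lies in $[0,7s_j]$.

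For one such increment $\Delta$ and any $\lambda>0$, the multiplicative Chernoff bound gives, with probability at least $1-\delta$,
$$(P-P_n)\Delta\le\sqrt{\frac{14s_j\,P\Delta\,\log(1/\delta)}n}\le\lambda P\Delta+\frac{7s_j\log(1/\delta)}{2\lambda n}.$$
Take $\lambda=\lambda_k:=\eta/(4\eta_k)$ and a union bound over all nodes. With probability at least $1-1/n$, for all $p$ and $k$,
$$\begin{aligned}(P-P_n)H_{p,k}&\le\lambda_kPH_{p,k}+C\eta+\frac{C\eta_k}{\eta n}\sum_{j=1}^Js_j\big[(s_j\eta_k)^{-d/2}+\log n\big]\\&\le\lambda_kPH_{p,k}+C\eta\log n.\end{aligned}$$
The second line uses $(s_j\eta_k)^{1-d/2}\le\eta^{2-d}$ and $n\eta^2\ge n\eta^d\ge1$.

Put $\Gamma_p=\mathrm{OPT}-Pf_{p,0}$. By (S8) and monotonicity in $k$, we have $PH_{p,k}\le\Gamma_p+2\eta_k$. Also $\sum_k\lambda_k\le1/2$ and $f_{p,0}=1-\sum_{k=0}^JH_{p,k}$. Therefore
$$(P_n-P)f_{p,0}\le\tfrac12\Gamma_p^++C\eta\log^2n.\tag{S9}$$

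**Step 4: The next rule.** Take a finite set of smooth rules whose functions $f_{p,0}$ form a uniform $\eta$-net of those of all smooth rules. Let $\hat p$ maximize $P_nf_{p,0}$ over this set.

Hoeffding's inequality, applied to the member with the largest $Pf_{p,0}$, gives $P_nf_{\hat p,0}\ge\mathrm{OPT}-C\eta\log n$ with probability at least $1-1/n$. Together with (S9), this yields $\Gamma_{\hat p}\le C\eta\log^2n$. The smooth rule $(1-\eta)\hat p$ thus has the required expected loss. Summing over episodes completes the proof. ∎

## S.6 Technical Lemmas

**Lemma S1.** *Let $A$ and $\hat A$ satisfy Assumption 1, and let $p$ be a rule.*

*(a) Every best report satisfies $\|A(x-\tilde x)\|\le\sqrt{2\Lambda}$. The function $U_p$ is $\sqrt{2\Lambda}$-Lipschitz, and $\nabla U_p(x)=A(x-\tilde x)$ wherever it is differentiable. The function $c_A-U_p$ is convex.*

*(b) $|U_p-\hat U_p|\le\Lambda\|A-\hat A\|$.*

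*(c) For every $\epsilon>0$, there is a smooth rule $q$ with $U_{\lambda p}-\epsilon\le U_{\lambda q}\le U_{\lambda p}$ for all $\lambda\in[0,1]$.*

*Proof.* A best report has $c_A(\tilde x-x)\le1$. Thus $\|\tilde x-x\|^2$ and $\|A(\tilde x-x)\|^2$ are both at most $2\Lambda$. Using the same report at $x'$ gives
$$U_p(x')\le U_p(x)+(x'-x)^\top A(x-\tilde x)+c_A(x'-x).$$
This identifies the gradient. Summing it along finer and finer subdivisions of a segment gives the Lipschitz bound. The function $c_A-U_p$ is a supremum of affine functions, which completes (a).

For (b), use a best report for one matrix under the other.

For (c), let $p^\delta(z)=\min_{\|z'-z\|\le\delta}p(z')$. Let $q$ be its convolution with a smooth probability density supported in the ball of radius $\delta$. Then $p^{2\delta}\le q\le p$, so $U_{\lambda q}\le U_{\lambda p}$. A best report for $\lambda q$ can be moved by at most $2\delta$ to a point where $p$ is no larger than $q$ was. Hence $U_{\lambda p}\le U_{\lambda q}+2\delta\sqrt{2\Lambda}+2\Lambda\delta^2$. Take $\delta$ small. ∎

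**Lemma S2.** *Fix a matrix satisfying Assumption 1 and at most three numbers $\lambda_i\in[0,1]$. For $0<\epsilon\le1$, any family of rules has an $\epsilon$-net within the family, of logarithmic size at most $C\epsilon^{-d/2}$, for the distance*
$$\max_i\sup_{[-2,2]^d}|U_{\lambda_ip}-U_{\lambda_ip'}|.$$

*Proof.* Bronshtein (1976) proved that the convex functions on a cube with a common bound and a common Lipschitz constant can be covered by $\exp(C\epsilon^{-d/2})$ uniform balls of radius $\epsilon/2$. By Lemma S1(a), this applies to each $c_A-U_{\lambda_ip}$. Take the product of these covers, and choose one rule from each cell that meets the family. ∎

**Lemma S3.** *For nonnegative loss vectors $L_t$, exponential weights on $N$ experts with rate $\rho$ and uniform initial weights satisfy, for every expert $i^*$,*
$$\sum_t\Big[\sum_iw_t(i)L_t(i)-L_t(i^*)\Big]\le\frac{\log N}\rho+\frac\rho2\sum_t\sum_iw_t(i)L_t(i)^2.$$

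*Proof.* The sum $\sum_t\log\sum_iw_t(i)e^{-\rho L_t(i)}$ telescopes and is at least $-\log N-\rho\sum_tL_t(i^*)$. Bound each term above using $\log u\le u-1$ and $e^{-u}\le1-u+u^2/2$ for $u\ge0$. ∎
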